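\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Artificial Constraints Without Hints:\\ A Short Proof for Unconstrained Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky (2019) showed that an online learner who knows neither the Lipschitz constant $G$ nor the norm of the comparator $u$ can still achieve regret $\tilde O(G\|u\|^3+G(\|u\|+1)\sqrt T)$, as one member of a family of tradeoffs. We give a short, self-contained proof of the whole family, including its second-order leading term. The learner keeps a running sum of the gradients, projects it onto a growing ball, and plays the gradient of a potential at that point. The analysis consists of two elementary inequalities and a telescoping sum, and takes place directly in Hilbert space. It uses no hints, gradient truncation, surrogate losses or auxiliary learners.
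\end{abstract}

\section{Online Optimization With No Prior Bounds}

In online convex optimization \cite{zinkevich}, a learner repeatedly picks a point $w_t$ in a real Hilbert space $W$ and is then shown a convex loss $\ell_t$. A subgradient $g_t\in\partial\ell_t(w_t)$ satisfies $\ell_t(w_t)-\ell_t(u)\le\ip{g_t}{w_t-u}$, so it is enough to control the linear \emph{regret}
\[
R_T(u)=\sum_{t=1}^T\ip{g_t}{w_t-u}
\]
for every comparator $u\in W$. We would like $R_T(u)$ to be about $\|u\|\sqrt{\sum_t\|g_t\|^2}$, up to logarithms, although the learner is told nothing about $T$, $\|u\|$ or $G=\max_t\|g_t\|$.

\subsection{Previous Proofs and Lower Bounds}

This ideal is out of reach: some extra penalty is unavoidable \cite{boahen}. Cutkosky \cite{cutkosky19} discovered that the penalty can be polynomial, and Mhammedi and Koolen \cite{mk} showed that his cubic term is essentially optimal among bounds of that form. Other tradeoffs arise if the penalty may be quadratic in the gradients \cite{cm,conic}.

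The proof in \cite{cutkosky19} has four layers. The first is a one-dimensional betting algorithm that receives \emph{hints} $h_t\ge|g_t|$, analyzed through Online Newton Step on shrinking domains and an estimate of a Fenchel conjugate. The second truncates the gradients so that guessed hints become true. The third confines the plays to a growing interval, the \emph{artificial constraint}, by feeding the bettor the surrogate losses of \cite{co}. The fourth adds a learner for the direction of $u$.

Later proofs replace the first and fourth layers by a single algorithm with hints. Mhammedi and Koolen \cite{mk} use FreeGrad, for which the main technical work is to verify that a certain potential decreases. Jacobsen and Cutkosky \cite{jc} use mirror descent, by way of a general regret decomposition and a stability lemma involving third derivatives of the regularizer. As far as we know, all earlier proofs of the bound keep the second and third layers. We remove both of them, and we prove the potential inequality by completing a square.

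\section{Overview of the Argument and Result}

Fix parameters $\epsilon,\alpha,k,p>0$, and write
\[
G_t=\max_{i\le t}\|g_i\|,\qquad S_t=\sum_{i\le t}\|g_i\|,\qquad V_t=\alpha+\sum_{i\le t}\|g_i\|^2,
\]
with $G_0=S_0=0$ and $V_0=\alpha$. We read $0/0$ as $0$ and assume $G=G_T>0$, since otherwise the regret is zero. We will prove that, for all $T$ and $u$,
\begin{equation}\label{eq:main}
R_T(u)\le\epsilon+2\|u\|\left(\sqrt{V_TL}+GL\right)
+Gk\max_{t\le T}\left(\frac{S_t}{G_t}\right)^{p}
+G\min_{q\in[0,1]}\frac{\|u\|^{1+\frac{1-q}{p}}}{k^{\frac{1-q}{p}}}\left(\frac{S_T}{G}\right)^{q},
\end{equation}
where the logarithmic factor is
\[
L=\ln\left(e+\frac{3\|u\|V_T^{3/2}}{\epsilon\alpha}\right).
\]
This is the main guarantee of \cite[equation (3) and Corollary 4]{cutkosky19}, attained by a different algorithm. The last two terms are identical to those of \cite{cutkosky19}, including their constants, and the leading term has the same square root of a logarithm.

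Sections \ref{sec:one}--\ref{sec:three} contain the entire proof. The appendices play no part in it. They derive the Banach-space and black-box forms of the result, and compare the logarithmic terms with those of \cite{cutkosky19}.

\subsection{Outline and Sources}

The proof has three steps.
\begin{enumerate}
\item We define potentials $\Phi_t$ whose decrease pays for the learner's loss, up to an error of $\|w_t\|(G_t-G_{t-1})$. This holds however large $g_t$ is, so there is no need for hints or truncation (Section \ref{sec:one}).
\item We bound $\Phi_T(\theta)$ from below by an affine function of $\|\theta\|$ with slope $\|u\|$ (Section \ref{sec:two}).
\item We keep the gradient sum inside the ball where $\Phi_t$ has slope at most $B_t$, and discard whatever sticks out. Discarding a length $d$ releases at least $B_td$ of potential, while the comparator gains at most $\|u\|d$. This comparison takes the place of the surrogate losses (Section \ref{sec:three}).
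\end{enumerate}

Several ingredients are borrowed. The schedule $B_t$, the telescoping of $G_t-G_{t-1}$ and the final estimate in Theorem \ref{thm:main} are from \cite{cutkosky19}. Potentials as lower bounds on a bettor's wealth are from \cite{mo,op}, and the use of $\ln(1+x)\ge x-x^2$ is from \cite{cms}. Up to constants and the power of $V_t$ in front, our potential is the scalar version of Matrix-FreeGrad mentioned in \cite{mk}. Completing the square is the usual stability argument for following the leader on quadratics \cite{hak}; see \cite{asgari} for a recent use in betting on bounded domains. The update is a greedy projection in the style of stabilized mirror descent \cite{fang,jc}. Our contribution is the short route through these ideas, namely Lemma \ref{lem:step} for unrestricted gradients together with the accounting in Theorem \ref{thm:radii}.

\section{Step 1: A Potential That Needs No Hints}\label{sec:one}

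A bettor who stakes a small fraction $v$ of her wealth against the gradient $g$ gains at least $-\ip vg-\|g\|^2\|v\|^2$ in log-wealth. Summing over rounds and choosing the best $v$ suggests the definition
\begin{equation}\label{eq:potential}
\Phi_t(\theta)=\frac{\epsilon\alpha}{V_t}\,e^{H_t(\theta)},\qquad
H_t(\theta)=\max_{v\in K_t}\left(\ip v\theta-V_t\|v\|^2\right),\qquad
K_t=\{v:2G_t\|v\|\le1\}.
\end{equation}
Here $H_t$ is a Huber function: it equals $\|\theta\|^2/(4V_t)$ if $G_t\|\theta\|\le V_t$, and $\|\theta\|/(2G_t)-V_t/(4G_t^2)$ otherwise. Its gradient is the maximizing $v$, so
\begin{equation}\label{eq:gradient}
\nabla\Phi_t(\theta)=\Phi_t(\theta)\,\frac{\theta}{2\max(V_t,\,G_t\|\theta\|)}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\theta\in W$ and $w=\nabla\Phi_{t-1}(\theta)$. Whatever the value of $g_t\in W$,
\[
\ip{g_t}{w}\le\Phi_{t-1}(\theta)-\Phi_t(\theta-g_t)+\|w\|(G_t-G_{t-1}).
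\]
\end{lemma}

\begin{proof}
Write $g=g_t$. Then $H_t(\theta-g)$ is the maximum over $K_t$ of $F+f$, where
\[
F(v)=\ip v\theta-V_{t-1}\|v\|^2,\qquad f(v)=-\ip vg-\|g\|^2\|v\|^2.
\]
The maximizer of $F$ alone over $K_t$ is $\bar v=\theta/\big(2\max(V_{t-1},G_t\|\theta\|)\big)$. For $v\in K_t$, optimality gives $\ip{\nabla F(\bar v)}{v-\bar v}\le0$. Also $\|g\|\|\bar v\|\le\frac12$, so $\nabla f(\bar v)=-g-2\|g\|^2\bar v$ has norm at most $2\|g\|$. Expanding the quadratic $F+f$ around $\bar v$, we get
\[
(F+f)(v)\le(F+f)(\bar v)+2\|g\|\|v-\bar v\|-V_t\|v-\bar v\|^2\le F(\bar v)+f(\bar v)+\frac{\|g\|^2}{V_t}.
\]
The three terms on the right satisfy
\[
F(\bar v)\le H_{t-1}(\theta),\qquad f(\bar v)\le\ln(1-\ip{\bar v}g),\qquad
\frac{\|g\|^2}{V_t}=1-\frac{V_{t-1}}{V_t}\le\ln\frac{V_t}{V_{t-1}}.
\]
The first inequality holds because $K_t\subseteq K_{t-1}$. The second follows from Cauchy--Schwarz and $x-x^2\le\ln(1+x)$ for $|x|\le\frac12$. Exponentiating,
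\[
\Phi_t(\theta-g)\le\Phi_{t-1}(\theta)\,(1-\ip{\bar v}g).
\]
By \eqref{eq:gradient}, $\Phi_{t-1}(\theta)\bar v=\kappa w$ with $\kappa=\max(V_{t-1},G_{t-1}\|\theta\|)/\max(V_{t-1},G_t\|\theta\|)$. Thus $\kappa\ip gw\le\Phi_{t-1}(\theta)-\Phi_t(\theta-g)$. Since $\kappa\le1$ and $\kappa G_t\ge G_{t-1}$, the remaining part $(1-\kappa)\ip gw$ is at most $\|w\|(G_t-G_{t-1})$.
\end{proof}

\section{Step 2: The Potential Pays for the Comparator}\label{sec:two}

A negative gradient sum $\theta$ is worth at most $\|u\|\|\theta\|$ to the comparator. Trying one value of $v$ in \eqref{eq:potential} shows that the potential covers most of this amount.

\begin{lemma}\label{lem:lower}
For all $\theta,u\in W$, we have $\|u\|\|\theta\|-\Phi_T(\theta)\le2\|u\|\left(\sqrt{V_TL}+GL\right)$.
\end{lemma}

\begin{proof}
Write $V=V_T$ and define $\eta$ by $1/\eta=\sqrt{V/L}+2G$, so that vectors of length $\eta$ lie in $K_T$. Since $L\ge1$ and $G\le\sqrt V$, we have $\|u\|/\eta\le3\|u\|\sqrt V\le\frac{\epsilon\alpha}{V}e^L$. Using $e^x\ge x$,
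\[
\Phi_T(\theta)\ge\frac{\epsilon\alpha}{V}e^{\eta\|\theta\|-\eta^2V}
\ge\frac{\|u\|}{\eta}e^{\eta\|\theta\|-\eta^2V-L}
\ge\|u\|\left(\|\theta\|-\eta V-\frac L\eta\right).
\]
Finally, $\eta V\le\sqrt{VL}$ and $L/\eta=\sqrt{VL}+2GL$.
\end{proof}

\section{Step 3: Constrain the Gradient Sum}\label{sec:three}

The errors in Lemma \ref{lem:step} add up to at most $G\max_t\|w_t\|$, so we should stay where the potential is not too steep. Let $0=B_0\le B_1\le B_2\le\dots$ be limits on the slope, where $B_t$ may depend on $g_1,\dots,g_t$. Write $\Phi_t(\theta)=\phi_t(\|\theta\|)$. By \eqref{eq:gradient},
\[
\phi_t'(r)=\phi_t(r)\cdot\frac{r}{2\max(V_t,G_tr)}.
\]
This is continuous and strictly increasing in $r$, from $0$ to $\infty$, so exactly one radius $\rho_t\ge0$ satisfies $\phi_t'(\rho_t)=B_t$. Both factors are nonincreasing in $t$, because $V_t$ and $G_t$ are nondecreasing. Hence $\rho_{t-1}\le\rho_t$.

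\subsection{The Algorithm and Its Regret}

\begin{algorithm}[h]
\caption{Projected Gradient Sum}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $\epsilon,\alpha>0$, and a rule for the limits $B_t$
\State \textbf{Initialize:} $\theta_0=0$
\For{$t=1,2,\dots$}
\State Play $w_t=\nabla\Phi_{t-1}(\theta_{t-1})$ and observe $g_t$
\State Let $\theta_t$ be the projection of $\theta_{t-1}-g_t$ onto the ball $\{\theta:\|\theta\|\le\rho_t\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:radii}
Algorithm \ref{alg:main} satisfies $\|w_t\|\le B_{t-1}$, and for all $T$ and $u\in W$,
\[
R_T(u)\le\epsilon+2\|u\|\left(\sqrt{V_TL}+GL\right)+GB_T+\|u\|\sum_{t\le T:\,B_t<\|u\|}\|g_t\|.
\]
\end{theorem}

\begin{proof}
The first claim follows from $\|\theta_{t-1}\|\le\rho_{t-1}$. Let $d_t=\|\theta_{t-1}-g_t-\theta_t\|$ be the length discarded in round $t$. Since $\theta_{t-1}$ already lies in the ball of radius $\rho_t$, we have $d_t\le\|g_t\|$. Outside that ball the slope of $\phi_t$ is at least $B_t$, so $\Phi_t(\theta_{t-1}-g_t)\ge\Phi_t(\theta_t)+B_td_t$. Substitute this into Lemma \ref{lem:step} and sum over $t$, using $\Phi_0(0)=\epsilon$:
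\[
\sum_{t=1}^T\ip{g_t}{w_t}\le\epsilon-\Phi_T(\theta_T)-\sum_{t=1}^TB_td_t+GB_T.
\]
On the other hand, $-\sum_tg_t=\theta_T+\sum_t(\theta_{t-1}-g_t-\theta_t)$, so
\[
-\sum_{t=1}^T\ip{g_t}{u}\le\|u\|\|\theta_T\|+\sum_{t=1}^T\|u\|d_t.
\]
Add the two displays and apply Lemma \ref{lem:lower}. Each leftover term $(\|u\|-B_t)d_t$ is nonpositive if $B_t\ge\|u\|$, and at most $\|u\|\|g_t\|$ otherwise.
\end{proof}

It only remains to choose the limits.

\begin{theorem}[Main theorem]\label{thm:main}
For any $\epsilon,\alpha,k,p>0$, Algorithm \ref{alg:main} with $B_t=k\max_{i\le t}(S_i/G_i)^p$ guarantees \eqref{eq:main} for all $T$ and all $u\in W$.
\end{theorem}

\begin{proof}
The term $GB_T$ is the third term of \eqref{eq:main}. The rounds $t\le T$ with $B_t<\|u\|$ form a possibly empty initial segment $1,\dots,\tau$, so the last term in Theorem \ref{thm:radii} is $\|u\|S_\tau$. We have $S_\tau\le S_T$, and also $S_\tau\le G_\tau(B_\tau/k)^{1/p}\le G(\|u\|/k)^{1/p}$. Taking a weighted geometric mean of the two bounds gives, for every $q\in[0,1]$,
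\begin{equation}\label{eq:tail}
\|u\|S_\tau\le G\|u\|\left(\frac{\|u\|}{k}\right)^{\frac{1-q}{p}}\left(\frac{S_T}{G}\right)^q.
\end{equation}
Minimizing over $q$ yields the fourth term of \eqref{eq:main}.
\end{proof}

\section{Choosing the Parameters}

Since $S_t/G_t\le t$, the three headline results of \cite{cutkosky19} follow at once. As in that paper, we suppress $\epsilon$ and $\alpha$.
\begin{enumerate}
\item Taking $p=1/2$ and $q=0$ gives $R_T(u)\le\tilde O\big((\|u\|+k)G\sqrt T+G\|u\|^3/k^2\big)$.
\item Taking $p=q=1/3$ gives $R_T(u)\le\tilde O\big(\|u\|G\sqrt T+(k+\|u\|^3/k^2)GT^{1/3}\big)$.
\item If a bound $\|u\|\le D$ is known, take $B_t=D$ for $t\ge1$ in Theorem \ref{thm:radii}. The plays stay in the ball of radius $D$, the last sum is empty, and $R_T(u)\le\tilde O\big(\|u\|\sqrt{\sum_t\|g_t\|^2}+DG\big)$.
\end{enumerate}

The learner plays $0$ until it has seen a nonzero gradient $g$, so $\epsilon$ and $\alpha$ may be chosen at that moment, as in \cite{mk}. With $\alpha=\|g\|^2$ and $\epsilon=k\|g\|$ in Theorem \ref{thm:main}, we have $V_T\le2\sum_t\|g_t\|^2$ and $\epsilon\le GB_T$. The suppressed terms then disappear into the others.

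A round costs a constant number of vector operations, plus the solution of the scalar equation $\phi_t'(\rho_t)=B_t$. On the linear piece of $H_t$ this takes one logarithm, and on the quadratic piece it takes one evaluation of Lambert's function.

\section{Conclusion and an Open Problem}

The polynomial penalty for not knowing $G$ or $\|u\|$ can be read off from the slope of one potential. Allowing slope $B_t$ costs $GB_T$ in total, because of unexpectedly large gradients. Forbidding greater slopes costs something only in the early rounds, while $B_t<\|u\|$.

Like the bound of \cite{cutkosky19}, ours contains the ratio $V_T/\alpha$ inside a logarithm. This ratio can be replaced by a function of $T$ using restarts \cite{mk} or a more carefully scaled regularizer \cite{jc}. It would be interesting to obtain that refinement with no added length.

\appendix

\section{The Bound in Banach Spaces}

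For a Banach space $W$, \cite[Corollary 5]{cutkosky19} assumes a learner that plays points $y_t$ in the unit ball and has regret $R^{\rm ball}_T$. The same extension holds here, by the same splitting into magnitude and direction \cite{co}.

\begin{corollary}
Define $G_t,S_t,V_t$ using the dual norms $\|g_t\|_\star$. Given such a learner, one can guarantee \eqref{eq:main} with the additional term $\|u\|R^{\rm ball}_T(u/\|u\|)$, read as $0$ when $u=0$.
\end{corollary}

\begin{proof}
Compute the limits $B_t$ of Theorem \ref{thm:main} from the dual norms. Run Algorithm \ref{alg:main} on $\R$ with these limits and the gradients $s_t=\ip{g_t}{y_t}$. If its output is $x_t$, play $x_ty_t$. Then
\[
R_T(u)=\sum_{t=1}^Ts_t(x_t-\|u\|)+\sum_{t=1}^T\ip{g_t}{\|u\|y_t-u}.
\]
The second sum is at most the additional term. Theorem \ref{thm:radii} bounds the first sum. For fixed limits that bound is nondecreasing in each $|s_t|$, so we may replace $|s_t|$ by $\|g_t\|_\star$. Now apply \eqref{eq:tail}.
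\end{proof}

\section{The Black-Box Form}

On the way to its main bound, \cite[Theorem 3]{cutkosky19} converts an arbitrary one-dimensional algorithm with hints into one without them. Our proof bypasses this conversion. We record it for completeness and claim no novelty: it uses the truncation of \cite{cutkosky19} and the one-dimensional case of the constraint reduction in \cite{cutkosky20}.

\begin{proposition}
Suppose an algorithm $\mathcal A$ on $\R$ has regret at most $R^{\mathcal A}_T(u,h)$ when it receives hints $h_1\le\dots\le h_T\le h$ and gradients $|\tilde g_t|\le h_t$. Let $\mathfrak g>0$, let $B_t$ be as in Theorem \ref{thm:main}, and let $P$ be the last term of \eqref{eq:main}. Then, without hints, and sending $\mathcal A$ only gradients with $|\tilde g_t|\le|g_t|$, one can guarantee
\[
R_T(u)\le R^{\mathcal A}_T(u,\max(\mathfrak g,G))+GB_T+2G|u|+P.
\]
\end{proposition}

\begin{proof}
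Give $\mathcal A$ the hint $h_t=\max(\mathfrak g,G_{t-1})$, and play the projection $w_t$ of its output $x_t$ onto $[-B_{t-1},B_{t-1}]$. Let $c_t$ be the projection of $g_t$ onto $[-h_t,h_t]$. Send $\tilde g_t=c_t$ if $c_tw_t\le c_tx_t$. Otherwise send $\tilde g_t=0$; in this case $w_t$ is the endpoint with $c_tw_t=-|c_t|B_{t-1}$. Either way,
\[
c_t(w_t-u)\le\tilde g_t(x_t-u)+|g_t|\max(0,|u|-B_{t-1}).
\]
With $\tau$ as in \eqref{eq:tail}, the last term vanishes for $t>\tau+1$, so it sums to at most $|u|(S_\tau+G)\le P+G|u|$. Since $|g_t-c_t|\le G_t-G_{t-1}$, replacing $c_t$ by $g_t$ on the left costs at most $G(B_T+|u|)$ in total.
\end{proof}

\section{Comparison of the Logarithmic Terms}

Put $Q=\sum_tg_t^2$ and $h=\max(\mathfrak g,G)$. In place of the first two terms of \eqref{eq:main}, \cite[Corollary 4]{cutkosky19} has $2\epsilon+2|u|\max\big(8h\Lambda_1-h,\,2\sqrt{Q\Lambda_2}\big)+2G|u|$, where
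\[
\Lambda_1=\ln\frac{16|u|h\,e^{\alpha/4h^2}(1+Q/\alpha)^{4.5}}{\epsilon},\qquad
\Lambda_2\ge\ln\left(1+\frac{4Q(1+Q/\alpha)^9u^2}{\epsilon^2}\right).
\]
(The factor $Q(1+Q/\alpha)^9$ is what the proof there yields; it is printed as $Q^{10}$.) We check that our two terms are at most an absolute constant times this expression.

Let $X=|u|\sqrt\alpha\,(1+Q/\alpha)^{3/2}/\epsilon$, so that $L=\ln(e+3X)$. If $X\le1$, then $L\le2$ and $|u|G\le|u|\sqrt{V_T}\le\epsilon$, so our terms are $O(\epsilon)$. If $X>1$, then $L\le\ln(6X)$. From $he^{\alpha/8h^2}\ge\sqrt\alpha/2$ we get $\Lambda_1\ge L+\alpha/(8h^2)$, and therefore
\[
8h\Lambda_1-h\ge7hL+\alpha/h\ge GL+\sqrt{2\alpha L}.
\]
This covers $GL$, and it also covers $\sqrt{V_TL}$ when $Q\le\alpha$. When $Q>\alpha$, we have $\Lambda_2\ge\ln(256X^2)\ge L$, so $\sqrt{V_TL}\le\sqrt{2Q\Lambda_2}$.

\end{document}
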